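# Completeness of Online Feature Dependency Discovery: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental Feature Dependency Discovery (iFDD) enlarges a set of binary features by adding conjunctions where temporal difference (TD) errors accumulate. Its main guarantee says that it either discovers all possible conjunctions or drives the TD error to zero everywhere. We show that this statement is false for general initial features, but that the same alternative holds *at each state separately*. The proof takes one paragraph and uses neither probability nor the convergence of TD. The corrected theorem recovers the published bound on the approximation error for arbitrary initial features. We also prove the original conclusion, under standard learning conditions, when no state's initial features are contained in another's.

## 1. Introduction

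A linear value function cannot express interactions among its features unless those interactions are features themselves. Geramifard et al. (2011) proposed iFDD to find them online. Their Theorem 3.1, which we call the *global dichotomy*, concerns a fixed policy that induces an ergodic Markov chain. It asserts that, with probability one, iFDD combined with TD (iFDD-TD) either expands its representation fully or converges to a point whose TD error is identically zero.

The published proof argues that an error at one state must spread to any state where a conjunction is missing. It then uses convergence of the weights to show that the errors there have an infinite sum. The first step fails, and Sec. 4 gives a three-state counterexample to the theorem itself. **Hence the theorem cannot be proved in its printed generality.** We prove the following in its place.

- With no assumptions on the features or the chain, each state either becomes fully expanded or has summable TD errors (Thm. 3.1). This is our simpler proof.
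- Under the usual conditions for TD, and for arbitrary initial features, iFDD-TD reaches the same value function as the fully expanded representation (Cor. 3.2). This is the guarantee for which the global dichotomy was used.
- Under the same conditions, the global dichotomy holds for the expected TD error if the initial feature vectors are nonzero and distinct (Cor. 3.3). It holds for the sampled TD error if, in addition, no state's features are contained in another's (Thm. 3.4).

The proof of the last result is longer than the published argument, because it has to justify the spreading step. The other results do not depend on it.

## 2. Preliminaries

**Markov Decision Processes** A fixed policy $\pi$ gives a Markov chain on a finite set $\mathcal S$, with transition matrix $P$, rewards $r(s,s')$, discount factor $\gamma$ and value function $V^\pi$. A transition is *possible* if $P(s,s')>0$. An ergodic (irreducible and aperiodic) chain has a stationary distribution $d>0$, and almost surely makes every possible transition infinitely often. We write $\|V\|_d^2=\sum_s d(s)V(s)^2$.

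**Temporal Difference Learning** The *sampled* and *expected* TD errors of a function $V$ are

$$\Delta_V(s,s')=r(s,s')+\gamma V(s')-V(s),\qquad \bar\Delta_V(s)=\sum_{s'}P(s,s')\Delta_V(s,s').$$

For $\gamma<1$, the Bellman operator $\mathcal TV=V+\bar\Delta_V$ has fixed point $V^\pi$. By Jensen's inequality and stationarity, it is a $\gamma$-contraction in $\|\cdot\|_d$.

**Linear Function Approximation** Given feature vectors $\phi(s)$, TD sets $V_t(s)=\theta_t^T\phi(s)$ and updates

$$\theta_{t+1}=\theta_t+\alpha_t\delta_t\phi(s_t),\qquad \delta_t=\Delta_{V_t}(s_t,s_{t+1}).$$

By the *standard conditions* we mean that the policy is fixed, the chain is ergodic, $0<\gamma<1$, and the learning rates are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

We use one result on TD, on which the original analysis also relies (Tsitsiklis & Van Roy, 1997, Theorem 1). Under the standard conditions, with fixed, linearly independent, real-valued features, $\theta_t$ converges almost surely from any starting point. The limiting value function $V_\infty$ satisfies

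$$\sum_s d(s)\,\phi(s)\,\bar\Delta_{V_\infty}(s)=0. \tag{1}$$

Linear independence can be dropped. Let the columns of $W$ be an orthonormal basis for the span of the vectors $\phi(s)$. The component of $\theta_t$ orthogonal to this span never moves. The vector $W^T\theta_t$ is the TD iterate for the independent features $W^T\phi(s)$, with the same values $V_t$. So $\theta_t$ converges, and multiplying the version of (1) for these features by $W$ gives (1).

## 3. Approach

The discovery threshold acts as a budget: a conjunction that is never discovered can absorb only a bounded amount of error. We apply this observation to one state at a time.

### 3.1. Algorithm Details

Let $I(s)\subseteq\{1,\dots,n\}$ be the set of initial features present in state $s$. We identify a conjunction with the set of its initial features. The feature set $\mathbf F$ starts as the set of singletons. The algorithm of Geramifard et al. (2011) has two parts.

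*Activation.* At $s$, the subsets of $I(s)$ are scanned by decreasing size, with fixed tie-breaking. Those in $\mathbf F$ are activated until $I(s)$ is covered. In particular, if $I(s)\in\mathbf F$, it is the only active feature at $s$.

*Discovery.* After the TD update at time $t$, each union $f\notin\mathbf F$ of two features active at $s_t$ has its relevance $\psi_f$, initially zero, increased by $|\delta_t|$. When $\psi_f$ exceeds the threshold $\xi>0$, the feature $f$ joins $\mathbf F$ permanently.

Call $s$ *complete* in a run if $I(s)$ is empty or eventually belongs to $\mathbf F$. Otherwise call it *incomplete*. All states are complete exactly when, eventually, no state has two active features. This is the meaning of full expansion in the original proof.

### 3.2. Properties and Performance Guarantees

**Completeness of Feature Expansion** The corrected theorem is deterministic.

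**Theorem 3.1** *In every run of iFDD, the feature set is constant from some time $\tau$ on, and each state $s$ either is complete or satisfies*

$$\sum_{t\ge\tau:\ s_t=s}|\delta_t|\le\xi .$$

**Proof** The set $\mathbf F$ grows inside a finite set, so it is constant from some time $\tau$ on. Let $s$ be incomplete, and let $g$ be the first feature activated at $s$ under the final $\mathbf F$. Then $g$ is a largest member of $\mathbf F$ inside $I(s)$. Since $g\ne I(s)$, some active feature $h$ is not contained in $g$. The union $g\cup h\subseteq I(s)$ is larger than $g$, so it is never discovered, and its relevance never exceeds $\xi$. Every visit to $s$ at a time $t\ge\tau$ adds $|\delta_t|$ to that relevance. ■

The proof does not use how the states or errors are generated. It therefore covers changing policies, arbitrary learning rates and other error signals.

**Asymptotic Quality of Approximation** For nonempty $f$, let $\mathcal S_f=\{s:I(s)=f\}$. The indicators of these sets are the features of the fully expanded representation. Their span $L$ consists of all functions of $I(s)$ that vanish where $I(s)=\emptyset$. Let $\Pi$ be the orthogonal projection onto $L$ in the norm $\|\cdot\|_d$.

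**Corollary 3.2** *Under the standard conditions, for any initial features, the weights of iFDD-TD converge almost surely. The limiting value function $V_\infty$ has the following properties.*

*(a) Each state $s$ either is complete or has $\Delta_{V_\infty}(s,s')=0$ for every possible transition $(s,s')$.*

*(b) $V_\infty$ is the unique fixed point of $\Pi\mathcal T$, which is the TD solution for the fully expanded representation. Moreover,*

$$\|V_\infty-V^\pi\|_d\le\frac1{1-\gamma}\|\Pi V^\pi-V^\pi\|_d .$$

**Proof** For each fixed $t$, consider the run on the same trajectory with discovery switched off from time $t$. Conditional on the past, this is TD with fixed features, so it almost surely converges and satisfies (1). There are countably many such runs, and the actual run coincides with one of them. Hence it converges and satisfies (1) for its final features.

If $s$ is incomplete, Thm. 3.1 gives $\delta_t\to0$ along the visits to $s$. Every possible transition from $s$ occurs infinitely often, which proves (a).

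For (b), we claim that $\sum_{s\in\mathcal S_f}d(s)\bar\Delta_{V_\infty}(s)=0$ for every nonempty $f$. If $f\notin\mathbf F$, the states of $\mathcal S_f$ are incomplete, and each term vanishes by (a). If $f\in\mathbf F$, then $f$ is active throughout $\mathcal S_f$ and otherwise only at incomplete states. By (a), the claim is then coordinate $f$ of (1).

Thus $\Pi\bar\Delta_{V_\infty}=0$. Since $V_\infty\in L$, it is the fixed point of the contraction $\Pi\mathcal T$. Finally,

$$\|V_\infty-V^\pi\|_d\le\|\Pi\mathcal TV_\infty-\Pi\mathcal TV^\pi\|_d+\|\Pi V^\pi-V^\pi\|_d,$$

and the first term on the right is at most $\gamma\|V_\infty-V^\pi\|_d$. ■

**Corollary 3.3** *If, in addition, the sets $I(s)$ are nonempty and distinct, then almost surely $V_\infty=V^\pi$. In particular, the limiting expected TD error is identically zero.*

**Proof** Here $\Pi$ is the identity. ■

**The Global Dichotomy** We now recover the original conclusion in its stronger, sampled sense. The hypothesis below holds whenever a state is a tuple of discrete variables and each value of each variable has its own initial feature.

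**Theorem 3.4** *Assume the standard conditions. Suppose that the sets $I(s)$ are nonempty and that $I(s)\not\subseteq I(s')$ for $s\ne s'$. Then almost surely either every state is complete, or $\Delta_{V_\infty}$ vanishes on every possible transition.*

The idea is that an incomplete state would allow the current weights to predict a weighted sum of future transition noise.

**Proof** By Cor. 3.3, $e_t=V_t-V^\pi\to0$ almost surely. We may assume that $\Delta_{V^\pi}$ is nonzero on some possible transition, since otherwise we are done. Fix a nonempty $U\subseteq\mathcal S$ and a state $x\in U$. Let $E$ be the event that $U$ is the set of incomplete states. It suffices to show that $\Pr(E)=0$.

Let $\mathcal H_t$ be the history up to and including $s_t$, and put

$$\eta_t=\Delta_{V^\pi}(s_t,s_{t+1}),\qquad \sigma_t^2=\sum_{u\ge t}\alpha_u^2,\qquad w(s)=\frac1{d(s)}\sum_{k\ge0}\gamma^kP^k(x,s).$$

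Then $\mathbb E[\eta_t\mid\mathcal H_t]=0$, $\alpha_t\le\sigma_t\to0$, and $w>0$. With $\mathbf 1_s$ denoting a unit vector in $\mathbb R^{\mathcal S}$, define

$$b(s,s')=w(s)(\gamma\mathbf 1_{s'}-\mathbf 1_s)+\mathbf 1_x .$$

The stationary mean of $b^T$ is $\mathbf 1_x^T(\mathrm{Id}-\gamma P)^{-1}(\gamma P-\mathrm{Id})+\mathbf 1_x^T=0$. Since $\delta_u-\eta_u=\gamma e_u(s_{u+1})-e_u(s_u)$, we have

$$w(s_u)\eta_u=w(s_u)\delta_u+e_u(x)-b(s_u,s_{u+1})^Te_u. \tag{2}$$

We multiply (2) by $\alpha_u$ and sum over $u\ge t$.

*(i) The first two terms on the right.* Work on $E$, with $t\ge\tau$. Thm. 3.1 and the monotonicity of the learning rates give

$$\sum_{u\ge t:\ s_u\in U}\alpha_u|\delta_u|=o(\alpha_t).$$

A state $s\notin U$ has the single active feature $I(s)$, which by hypothesis is active nowhere else. Hence its value changes only on visits to $s$, by $\alpha_u\delta_u$. For the same reason, the value of $x$ changes only on visits to $U$, by $O(\alpha_u|\delta_u|)$. Since $e_u\to0$, we obtain $e_t(x)=o(\alpha_t)$, and therefore

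$$\sum_{u\ge t}\alpha_ue_u(x)=o(\sigma_t^2),\qquad \sum_{u\ge t}\alpha_uw(s_u)\delta_u=X_t+o(\alpha_t).$$

Here $X_t=-\sum_{s\notin U}w(s)e_t(s)$ is determined by $\mathcal H_t$.

*(ii) The third term.* For an irreducible chain, the range of $\mathrm{Id}-P$ consists of the functions with stationary mean zero. So there is a vector-valued function $q$ with $(q-Pq)(s)=\sum_{s'}P(s,s')b(s,s')$. Thus

$$b(s_u,s_{u+1})=q(s_u)-q(s_{u+1})+m_u,$$

where the $m_u$ are uniformly bounded and $\mathbb E[m_u\mid\mathcal H_u]=0$. Almost surely $\|e_{u+1}-e_u\|=O(\alpha_u)$, so summation by parts gives

$$\sum_{u\ge t}\alpha_u\big(q(s_u)-q(s_{u+1})\big)^Te_u=O\Big(\alpha_t\sup_{u\ge t}\|e_u\|+\sigma_t^2\Big)=o(\sigma_t).$$

In the remaining sum $\sum_{u\ge t}\alpha_um_u^Te_u$, fix $\varepsilon>0$ and delete the terms with $\|e_u\|>\varepsilon$. With probability tending to one, nothing is deleted. What remains is a sum of martingale differences, whose second moment is at most a constant times $\varepsilon^2\sigma_t^2$. As $\varepsilon$ is arbitrary, the original sum is $o(\sigma_t)$ in probability.

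Set $Z_t=\sigma_t^{-1}\sum_{u\ge t}\alpha_uw(s_u)\eta_u$. Steps (i) and (ii) show that

$$Z_t-X_t/\sigma_t\to0\quad\text{in probability on }E. \tag{3}$$

*(iii) The noise cannot be predicted.* Given $\mathcal H_t$, the variable $Z_t$ has mean zero. By the Azuma–Hoeffding inequality, its conditional fourth moment is at most a constant $K$.

Ergodicity and our assumption on $\Delta_{V^\pi}$ give constants $\ell$ and $c>0$ such that $\mathbb E[w(s_u)^2\eta_u^2\mid\mathcal H_t]\ge4c$ for all $u\ge t+\ell$. Also, $\sigma_{t+\ell}\ge\sigma_t/2$ for infinitely many $t$. Otherwise $\sigma_t$ would decay geometrically, contradicting $\sum\alpha_t=\infty$. Restrict attention to these $t$, for which $\mathbb E[Z_t^2\mid\mathcal H_t]\ge c$.

For every real $y$, the Paley–Zygmund inequality gives

$$\Pr\big((Z_t-y)^2\ge c/2\mid\mathcal H_t\big)\ge\frac{(c+y^2)^2}{32(K+y^4)}\ge p,$$

where $p>0$ depends only on $c$ and $K$. Let $G_t$ be this event with $y=X_t/\sigma_t$. By Lévy's zero–one law, $\Pr(E\mid\mathcal H_t)$ tends in $L^1$ to the indicator of $E$. Hence

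$$\Pr(G_t\cap E)=\mathbb E\big[\Pr(G_t\mid\mathcal H_t)\Pr(E\mid\mathcal H_t)\big]+o(1)\ge p\Pr(E)+o(1).$$

The left side tends to zero by (3), so $\Pr(E)=0$. ■

## 4. Counterexamples

Each example starts in state $A$ with zero weights and works for every threshold $\xi>0$. Each chain is irreducible and has a self-loop, so it is ergodic.

**Cancelling Errors** Fix any $\gamma\in[0,1]$ and let $\alpha_t=1/(1+(1-\gamma)t)$. The standard conditions hold when $0<\gamma<1$. Consider the following chain.

| State | $I(s)$ | Transitions |
|---|---|---|
| $A$ | $\{1,2\}$ | to $A$ or $B$, each with probability $1/2$ and reward $0$ |
| $B$ | $\{3\}$ | to $A$ with reward $0$ or to $C$ with reward $1$, each with probability $1/2$ |
| $C$ | $\{3\}$ | to $B$ with reward $-1$ |

**Proposition 4.1** *On every trajectory of this chain, iFDD-TD never discovers $\{1,2\}$, and both the sampled and expected TD errors at $C$ are at most $-1$ at all times. Hence the global dichotomy is false.*

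**Proof** We show by induction that all weights are zero whenever the chain is at $A$ or $B$. With zero weights, a transition of reward $0$ has zero TD error and changes nothing. A transition $B\to C$ at time $t$ has $\delta_t=1$ and sets the weight of feature $3$ to $\alpha_t$. The next transition is $C\to B$, with

$$\delta_{t+1}=-1-(1-\gamma)\alpha_t=-\alpha_t/\alpha_{t+1}.$$

Its update returns that weight to zero, which completes the induction.

Every visit to $A$ therefore has zero TD error, and $\psi_{\{1,2\}}$ stays zero. The weight $v$ of feature $3$ is always nonnegative, so both errors at $C$ equal $-1-(1-\gamma)v\le-1$. ■

The errors at $B$ and $C$ persist but never reach $A$. This is where the published proof fails.

**A State Without Features** If a state may have no features, the dichotomy fails for all learning rates and discount factors. Take two states, with $I(A)=\{1,2\}$ and $I(B)=\emptyset$. Let $A$ move to $B$ with reward $0$, and let $B$ move to a uniformly random state with reward $1$. The weights never change. The TD error is always $0$ at $A$ and $1$ at $B$, and nothing is discovered.

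**Zero Discount** Thm. 3.4 needs $\gamma>0$. In the first example, set $\gamma=0$ and $I(C)=\{4\}$, so that no set $I(s)$ contains another. The error at $A$ is still always zero, so $A$ is incomplete. The sampled errors of the two transitions leaving $B$ differ by $1$ for every weight vector.

## 5. Discussion and Related Work

The closest work is Geramifard et al. (2011), whose argument is the only one we know for the global dichotomy. The algorithm, the observation that a divergent error sum forces a discovery, and the error bound in Cor. 3.2 (their Corollary 3.3) come from that paper. Our simplification applies their observation at the state where the error occurs, which removes both the spreading argument and the estimate showing divergence. Equation (1) then supplies what the error bound needs at the complete states.

Later work applied iFDD to learning transition models (Ure et al., 2012) and analyzed a batch version as matching pursuit (Geramifard et al., 2013). The batch analysis assumes that the initial features identify the state, and bounds the gain from adding one feature.

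The contraction argument ending Cor. 3.2 is due to Tsitsiklis and Van Roy (1997). Their convergence theorem concerns fixed features and plays no part in Thm. 3.1. TD with linearly dependent features is studied in general by Wang and Zhang (2026) and by Xie et al. (2025), who also decompose the features. In Thm. 3.4, step (ii) is the Poisson equation technique of stochastic approximation (Benveniste et al., 1990). Step (iii) follows the pattern of arguments that noisy iterations avoid traps (Pemantle, 1990; Brandière & Duflo, 1996).

## 6. Conclusion and Future Work

The global dichotomy for iFDD is false in general. Its statewise form follows directly from the discovery rule and is enough to show that iFDD-TD matches the fully expanded representation in the limit.

For the usual encoding of discrete variables, the global form is true. In that setting, a single possible transition with nonzero TD error under $V^\pi$ almost surely forces full expansion. This makes precise the sensitivity to noise that the designers of iFDD anticipated. We do not know whether Thm. 3.4 remains true when the sets $I(s)$ are only assumed to be nonempty and distinct.
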